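# A Short Proof of the Playoff Bound for the Adversary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Gemmell, Harchol-Balter, Karp and Kenyon bounded the number of rounds needed to find the best of $n$ players when that player's win probabilities are known and an adversary decides all other games. We give a short proof of a stronger bound, for every $n\ge2$ and every error probability $\Delta\le1/2$. The proof uses a different tournament, in which nobody is eliminated, and follows only the position of the best player.

## 1 Introduction

A playoff should crown the strongest competitor, although even the strongest sometimes loses. Adler, Gemmell, Harchol-Balter, Karp and Kenyon [AGHKK] asked how long such a playoff must last. Their central upper bound rests on a variant of the Swiss System. In this paper we obtain that bound from a tournament that is much easier to analyze.

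There are $n\ge2$ players, called Player 1, …, Player $n$, and the algorithm does not know who is who. A *round* is a set of games between disjoint pairs of players. The algorithm may be randomized, and it must name Player 1 with probability at least $1-\Delta$, where $0<\Delta\le1/2$.

**The Adversary Model.** Whatever has happened earlier, Player 1 wins a game against Player $j$ with probability $p_{1j}>1/2$. An adversary decides every other game. The adversary knows the identities of the players and the whole history, but cannot foresee future random events.

We assume *known win probabilities*: the algorithm is given the numbers $p_{1j}$. This is the case (ADV,K) of [AGHKK], whose round complexity we denote by $T_{ADV,K}$. An upper bound for it also holds in their strong transitivity and discriminating models with known win probabilities, since those are special cases.

### 1.1 Main Results

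Write $a_j=p_{1j}-\frac12$, and number the opponents from hardest to easiest, so that $0<a_2\le\dots\le a_n\le\frac12$. (This order is automatic under strong transitivity, and the bound of [AGHKK] presupposes it in the adversary model.) Let $\lg$ denote the base 2 logarithm, and put

$$h=\lfloor\lg n\rfloor,\qquad \epsilon_i=\frac1{2^i-1}\sum_{j=2}^{2^i}a_j\quad(1\le i\le h),\qquad H=\sum_{i=1}^h\frac1{\epsilon_i^2}.$$

The two bounds are as follows. Each holds on every run, with error probability at most $\Delta$.

| | Upper bound on the number of rounds |
|---|---|
| [AGHKK, Theorem 3] | $11520\,H\lg\frac1\Delta+864\,\epsilon_1^{-2}\lg\frac1\Delta\,\lg\lg\frac1\Delta$ |
| Theorem 1 below | $12\,H+250\,\epsilon_1^{-2}\lg\frac1\Delta$ |

Since $\lg\frac1\Delta\ge1$ and $\epsilon_1^{-2}\le H$, the second bound is at most $262\,H\lg\frac1\Delta$. It therefore implies the first, constants included. It also removes the factor $\lg\lg\frac1\Delta$, and $\lg\frac1\Delta$ no longer multiplies the whole sum $H$. We prove the bound for a new algorithm, and make no claim about the Swiss System algorithm itself.

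The idea is to seat the players at numbered tables. A win multiplies a player's table number by about $2/3$, and a loss doubles it. These moves always fit the available seats, whoever wins. Player 1 seldom loses a match, so his expected table number decreases geometrically.

Section 2 reviews earlier work. Section 3 contains the algorithm and the complete proof. Section 4 lists two questions.

## 2 Previous Results

Feige, Raghavan, Peleg and Upfal [FRPU] showed that $O(\lg n)$ rounds suffice for constant $\Delta$ when each comparison is wrong with a fixed probability below $1/2$. As noted in [AGHKK], their argument tolerates arbitrary outcomes in games that do not involve the best player. Beygelzimer, Langford and Ravikumar [BLR] construct multiple-elimination tournaments of logarithmic depth that withstand adversarial errors. These results do not give the dependence on the sequence $(\epsilon_i)$. Recent work on dueling bandits, such as [WD], seeks the same kind of winner but counts games rather than rounds.

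The closest work is [AGHKK], and we know of no later proof of its bound. Its algorithm repeatedly cuts a field of $m$ players to at most $\sqrt m$. The analysis bounds the size of every score class, makes an exception for players who pass through small classes, and bounds the chance that Player 1 is cut. A separately analyzed knockout tournament finishes the job. We keep two ideas from that paper: random pairing, and matches of length proportional to $\epsilon_i^{-2}$. The score classes, the cuts and the knockout are not needed.

Our other ingredients also have precedents. Moving winners up one table and losers down one is the recreational format known as "king of the court". Our multiplicative version gives three of every four seats to winners and the fourth to a loser. This way of interleaving two sequences is the encoding step of Duda's asymmetric numeral systems [D]. Letting later steps repair earlier errors is the principle behind the noisy binary search of [FRPU]. Bounding a process by a potential that contracts in expectation is the standard multiplicative drift method; see [DJW].

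Apart from Markov's inequality, the only result we use is Hoeffding's inequality [Ho] in the following form. In $g$ independent trials, each with success probability $\frac12+a>\frac12$, the probability of at most $g/2$ successes is at most $e^{-2ga^2}$.

## 3 An Upper Bound on $T_{ADV,K}$

There are tables numbered $1,2,3,\dots$, each with two seats. Seats may be empty, and only the occupied ones need to be recorded. Define

$$f(x)=\Big\lfloor\frac{2x+1}3\Big\rfloor,\qquad b_i=25\cdot2^i,\qquad g_i=\Big\lceil\frac2{\epsilon_i^2}\Big\rceil,\qquad L=5\Big\lceil\lg\frac{400}\Delta\Big\rceil .$$

```
Procedure Phase(b, g)
    Split the tables into consecutive blocks of b tables.
    In each block, permute the contents of the 2b seats,
        empty ones included, uniformly at random.
    At each full table, play a match of g games. The player
        with more victories is the winner; a coin breaks ties.
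    A player alone at a table is the winner there.
    For every x, the winner at table x moves to table f(x),
        and the loser, if there is one, moves to table 2x.

Program Best-Player-By-Tables(n, Δ)
    Seat one player at each of the tables 1, ..., n.
    Do for i = h down to 1:                       (stage i)
        Run Phase(b_i, g_i) five times.
    Do 2L times:                                  (the final)
        Run Phase(1, g_1), and give one point to the
            winner of table 1, if there is one.
    Output a player with the most points.
```

No table is ever overfilled. Table $2k-1$ receives only the winners from tables $3k-2$ and $3k-1$. Table $2k$ receives only the winner from table $3k$ and the loser from table $k$.

The values of $f$ begin $1,1,2,3,3,4$, and

$$f(1)=1,\qquad f(x)\le\tfrac34x\quad\text{for }x\ge2. \tag{1}$$

The inequality holds by inspection for $x=2,3$, and follows from $\frac{2x+1}3\le\frac{3x}4$ for $x\ge4$.

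**Theorem 1.** *Let $n\ge2$ and $0<\Delta\le1/2$. In the adversary model with known win probabilities, the program above uses at most*

$$12\sum_{i=1}^{\lfloor\lg n\rfloor}\frac1{\epsilon_i^2}+\frac{250}{\epsilon_1^2}\lg\frac1\Delta$$

*rounds, and it outputs Player 1 with probability at least $1-\Delta$.*

**Proof.** The program uses $5\sum_i g_i+2Lg_1$ rounds. We have $g_i\le\frac94\epsilon_i^{-2}$ because $\epsilon_i\le\frac12$, and $L\le5(\lg\frac1\Delta+10)\le55\lg\frac1\Delta$. This gives the bound on rounds.

Let $X$ be the current table number of Player 1. Correctness follows from three claims.

**Claim 1.** *In each phase, conditional on all earlier phases, Player 1 loses with probability at most $1/25$.*

Consider a phase with matches of length $g_i$, and call Player $j$ *close* if $a_j<\epsilon_i$. Since $\epsilon_i\le a_{2^i}$, at most $2^i-2$ players are close. In the final, $i=1$ and nobody is close. In stage $i$, the shuffle seats any given player opposite Player 1 with probability at most $1/(2b_i-1)$. So he meets a close player with probability at most

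$$\frac{2^i-2}{50\cdot2^i-1}<\frac1{50}.$$

Against any other opponent, Hoeffding's inequality shows that he loses with probability at most $e^{-2g_i\epsilon_i^2}\le e^{-4}<\frac1{50}$. Adding the two bounds proves the claim.

We will use Claim 1 in the following form. Suppose that a quantity is at most $\frac34c$ if Player 1 wins a phase and at most $2c$ if he loses it, where $c>0$ is determined before the phase. Then its conditional expectation is at most

$$\tfrac{24}{25}\cdot\tfrac34c+\tfrac1{25}\cdot2c=\tfrac45c. \tag{2}$$

**Claim 2.** *At the start of the final, $\mathrm E[X]\le400$.*

Consider a phase with block size $b$, and let $X$ and $X'$ be the table numbers of Player 1 before and after it. The shuffle moves him to a table $Y\le X+b-1$. If he wins, then $X'\le\frac{2Y+1}3\le\frac34(X+b)$. If he loses, then $X'\le2(X+b)$. By (2), $\mathrm E[X']\le\frac45(\mathrm E[X]+b)$, that is,

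$$\mathrm E[X']-4b\le\tfrac45\big(\mathrm E[X]-4b\big).$$

Hence, if $\mathrm E[X]\le16b_i$ at the start of stage $i$, then at its end

$$\mathrm E[X]\le4b_i+\big(\tfrac45\big)^5\cdot12b_i\le8b_i=16b_{i-1}.$$

Initially $X\le n\le16b_h$. By induction, $\mathrm E[X]\le16b_0=400$ after stage 1.

**Claim 3.** *With probability at least $1-\Delta$, Player 1 earns more than $L$ points.*

During the final, let $S$ be his current number of points, and put

$$Z=X\cdot\big(\tfrac34\big)^{S}.$$

The blocks now consist of single tables, so the shuffle does not change $X$. A loss doubles $Z$. By (1), a win multiplies $Z$ by at most $\frac34$: at table 1 it increases $S$, and at any other table it shrinks $X$. By (2) and Claim 2, at the end of the final $\mathrm E[Z]\le400\,(\frac45)^{2L}$.

If $S\le L$, then $Z\ge(\frac34)^L$. Since $(\frac{64}{75})^5<\frac12$, Markov's inequality gives

$$\Pr[S\le L]\le400\big(\tfrac45\big)^{2L}\big(\tfrac43\big)^L=400\big(\tfrac{64}{75}\big)^L\le400\cdot2^{-L/5}\le\Delta .$$

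This proves the claim. At most $2L$ points are awarded in all, so a player with more than $L$ points is the one the program outputs. ∎

## 4 Future Work

Theorem 1, like the theorem it strengthens, counts rounds only. Our program may play up to $n/2$ games in every round. Can it stop scheduling the high-numbered tables, and so play far fewer games, while keeping an equally short analysis?

The program also uses the numbers $\epsilon_i$ to set its match lengths. By [AGHKK], efficient selection with unknown win probabilities is impossible in the adversary model, but possible under strong transitivity. It would be interesting to know whether a version of the table system simplifies that case too.
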